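# The Bracket Ratio of the Newton Bracketing Method: A Proof Without Cases

Claude

*Autonomous unpublished manuscript*

**Summary:** Ben-Israel and Levin bounded the factor by which one iteration of the Newton Bracketing (NB) method shrinks its bracket. They assume that the objective is convex with a Lipschitz gradient near the step, and that the parameter $\alpha$ of the method is determined by an auxiliary parameter $\beta$. Their bound is $\max\{\alpha+\frac{1-\alpha}{2\beta},\,1-\alpha\}$, with one term for each outcome of the iteration. We give a direct proof that uses no lemmas and does not separate the outcomes. It shows that the first term alone is a bound. For $\beta>\frac12$ this bound is attained by quadratics of the form $\frac N2\|\mathbf x\|^2+\text{const}$.

**Key words:** Newton Bracketing method, bracket ratio, gradient step, convex minimization.

**AMS Subject Classification:** 90C25, 49M15

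## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with minimum value $f_{\min}$. The **Newton Bracketing** (**NB**) method of Levin and Ben-Israel [5] estimates $f_{\min}$ by shrinking a **bracket**, an interval $[L,U]$ with $L\le f_{\min}\le U$.

The data of an iteration are a point $\mathbf x$ with $\mathbf g:=\nabla f(\mathbf x)\ne\mathbf 0$, the endpoints $L<U:=f(\mathbf x)$, and a parameter $0<\alpha<1$. Write $\Delta:=U-L$. The method aims a Newton step at the level $M:=\alpha U+(1-\alpha)L$, and obtains the **trial point**

$$\mathbf y:=\mathbf x-c\,\mathbf g,\qquad c:=\frac{U-M}{\|\mathbf g\|^2}=\frac{(1-\alpha)\Delta}{\|\mathbf g\|^2}, \tag{1}$$

where the norm is Euclidean. The new data are

$$(\mathbf x_+,L_+,U_+):=\begin{cases}(\mathbf y,\ L,\ f(\mathbf y)), & \text{if } f(\mathbf y)<f(\mathbf x)\quad\text{(Case 1)},\\[2pt] (\mathbf x,\ M,\ U), & \text{if } f(\mathbf y)\ge f(\mathbf x)\quad\text{(Case 2)}.\end{cases} \tag{2}$$

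Progress is measured by the **bracket ratio** $\Delta_+/\Delta$, where $\Delta_+:=U_+-L_+$.

The main result of Ben-Israel and Levin [1] is their Theorem 4.3, together with its one-dimensional version, Theorem 4.1. It states that the choice

$$\beta>\frac{\|\mathbf g\|^2}{N\Delta},\qquad \alpha:=1-\frac{\|\mathbf g\|^2}{\beta N\Delta} \tag{3}$$

guarantees

$$\frac{\Delta_+}{\Delta}\le\max\left\{\alpha+\frac{1-\alpha}{2\beta},\ 1-\alpha\right\}. \tag{4}$$

Here $N>0$ is a Lipschitz constant of $\nabla f$ on the segment $[\mathbf x,\mathbf y]$ if $n=1$, and on the closed ball with center $\mathbf y$ and radius $\|\mathbf x-\mathbf y\|$ if $n>1$.

The proof in [1], the only earlier one we know of, has three stages. It quotes the descent lemma [7, 3.2.12]. It then derives a contraction of the Newton residual $|f-M|$, in Lemma 4.1 for $n=1$ and in Theorem 4.2(b) for $n>1$. Finally it treats the two cases of (2) separately, splitting the new bracket at $M$ in Case 1.

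The residual estimate and the separation of cases can both be dropped. Whatever its outcome, an iteration shortens the bracket by at least $f(\mathbf x)-f(\mathbf y)$, and this difference is estimated by one integration. Section 2 gives the resulting proof, for all $n$ at once. Section 3 discusses equality and the scope of the bound.

*Remark 1.* The integration is the classical estimate for the decrease along a gradient step, a special case of the descent lemma; see [7, 3.2.12] and Nesterov [6, Section 1.2.3]. We carry it out in full and claim no novelty for it. The contribution of this note is the direct passage from that estimate to the bracket, and the removal of the maximum from (4).

*Remark 2.* The step (1) is Polyak's step [8] with the level $M$ in place of $f_{\min}$. Other rules for adjusting such a level are studied by Kim, Ahn and Cho [4], Cegielski [2], and Hazan and Kakade [3].

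## 2 Bracket reduction in the NB method for all $n$

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be differentiable, and consider the iteration (1)–(2), with $\mathbf g\neq\mathbf 0$, $L<U=f(\mathbf x)$ and $0<\alpha<1$. Suppose that $\nabla f$ is Lipschitz with constant $N>0$ on the segment $[\mathbf x,\mathbf y]$, and that $\beta>0$ satisfies*

$$(1-\alpha)\,\beta N\Delta\le\|\mathbf g\|^2. \tag{5}$$

*Then*

$$\frac{\Delta_+}{\Delta}\le\alpha+\frac{1-\alpha}{2\beta}. \tag{6}$$

*Proof.* By (1) and (5), $c\|\mathbf g\|^2=(1-\alpha)\Delta$ and $Nc\le1/\beta$. For $0\le t\le c$, the Cauchy–Schwarz inequality and the Lipschitz condition give

$$\frac{d}{dt}f(\mathbf x-t\mathbf g)=\mathbf g^T\big(\mathbf g-\nabla f(\mathbf x-t\mathbf g)\big)-\|\mathbf g\|^2\le(Nt-1)\|\mathbf g\|^2. \tag{7}$$

By (2), $U_+=\min\{f(\mathbf x),f(\mathbf y)\}$ and $L_+\ge L$. Hence, integrating (7) over $[0,c]$,

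$$\Delta_+-\Delta\ \le\ f(\mathbf y)-f(\mathbf x)\ \le\ \Big(\frac{Nc}{2}-1\Big)\,c\|\mathbf g\|^2\ \le\ \Big(\frac1{2\beta}-1\Big)(1-\alpha)\Delta. \tag{8}$$

Dividing by $\Delta$ and adding $1$ gives (6). ■

*Remark 3.* Theorem 1 contains Theorems 4.1 and 4.3 of [1], for every $\beta$ allowed there. Indeed, the choice (3) gives $0<\alpha<1$ and equality in (5), the ball used in [1] contains the segment $[\mathbf x,\mathbf y]$, and (6) implies (4). Convexity and the existence of a minimum were not used.

## 3 Equality and scope of the bound

Nothing in this section is needed for the proof above.

The bounds (4) and (6) are smaller than $1$ exactly when $\beta>\frac12$. The second term of (4) comes from Case 2, and in this range that case does not arise.

**Corollary 1.** *If the hypotheses of Theorem 1 hold with $\beta>\frac12$, then the iteration is in Case 1.*

*Proof.* The right side of (8) is negative, so $f(\mathbf y)<f(\mathbf x)$. ■

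*Example 1.* Let $f(\mathbf x)=\frac N2\|\mathbf x\|^2+1$, and take any $\mathbf x\ne\mathbf 0$, any $L\le1$, and any $\alpha,\beta$ as in (3) with $\beta>\frac12$. The first inequality in (8) is an equality, because the iteration is in Case 1. So is the second, because $\mathbf g-\nabla f(\mathbf x-t\mathbf g)=Nt\,\mathbf g$. So is the third, because $Nc=1/\beta$. Thus equality holds in (6).

In particular, take $n=N=1$, $x=1$, $L=0$ and $\beta=\frac45$, the data of the first row of [1, Table 4.1]. Then $\alpha=\frac16$ and $y=-\frac14$, and

$$\frac{\Delta_+}{\Delta}=\frac{33/32}{3/2}=\frac{11}{16}.$$

This is the value given by (6), whereas (4) gives $\frac56$.

*Remark 4.* Like (4), the bound (6) describes one iteration, and it does not imply that the bracket lengths tend to zero. Suppose that (3) is used at every iteration with a fixed valid Lipschitz constant $N$ and a fixed $\beta>\frac12$. By Corollary 1 the NB method is then the gradient method with constant step $c=1/(\beta N)$, and $L$ never changes. All the bracket lengths are therefore at least $f_{\min}-L$. The computations in [1] use a different rule, which confines $\alpha$ to a fixed interval. Under that rule (5) may fail and Case 2 may occur.

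*Remark 5.* The auxiliary Theorem 4.2 of [1], which our proof bypasses, follows from the same calculus. For completeness we record the argument, which is that of [1] with the descent lemma written out. Let $M$ be any real number with $\|\mathbf g\|^2\ge\beta N|f(\mathbf x)-M|$, where $\beta>0$. Put $\mathbf h:=-(f(\mathbf x)-M)\,\mathbf g/\|\mathbf g\|^2$, and let $\nabla f$ be $N$-Lipschitz on $[\mathbf x,\mathbf x+\mathbf h]$. Then

$$\|\nabla f(\mathbf x+t\mathbf h)-\mathbf g\|\le Nt\|\mathbf h\|\le\frac t\beta\,\|\mathbf g\|,\qquad 0\le t\le1.$$

Taking $t=1$ gives part (a) of that theorem, $\|\nabla f(\mathbf x+\mathbf h)\|\ge(1-\frac1\beta)\|\mathbf g\|$. Integrating gives part (b),

$$|f(\mathbf x+\mathbf h)-M|=\left|\int_0^1\big(\nabla f(\mathbf x+t\mathbf h)-\mathbf g\big)^T\mathbf h\,dt\right|\le\frac{\|\mathbf g\|\,\|\mathbf h\|}{2\beta}=\frac{|f(\mathbf x)-M|}{2\beta}.$$
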